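# THE PRICE OF SUPERVISION WITHOUT COINS: AN EXACT ATTENUATION–HARM FRONTIER FOR ADAPTIVE FILTERS ON UNKNOWN LINEAR PLANTS

Claude

*Autonomous unpublished manuscript*

## Abstract

A noise canceller hears its own residual but not the noise it would have heard if switched off. Supervisors recover this missing baseline from secretly timed probes. We determine how much attenuation is possible without such coins, or when the guarantee must be checkable from the device's log alone. The setting is single-channel feedforward control, and the guarantee must cover every linear plant with $L$ taps. Attenuation is measured with a bounded white reference, a true plant without unit-circle zeros, and a drive of finite power.

For each tolerated harm rate, the best long-run gain is the value of a convex program. As $L\to\infty$ it has a closed form in the Hankel operator of the primary path. Suppose the plant has $n$ zeros in the unit disc. Then the limiting gain at zero harm is at least the squared $H^2$ error of reducing the primary path to order $n$, and it vanishes exactly when that path has order at most $n$. Secret coins approach the Wiener gain, so the two classes separate: in a two-tap example they allow 17 dB and 0 dB.

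When the primary path has order at least $L$, a coin-free supervisor that knows neither path comes within any $\varepsilon$ of the zero-harm optimum. While its microphone stays in range, its raw harm on every window obeys a pathwise bound that depends on the size and total drift of the plant and not on the horizon.

## 1 Introduction

In active noise control (ANC), a loudspeaker cancels a disturbance through a secondary path that changes whenever the headphone is re-seated. An adaptive filter can therefore make the noise worse, and it cannot observe directly that it is doing so.

Anonymous (2027) formalize the task of supervising such a filter without a plant model. Their supervisor switches to a baseline at times chosen by private coins and logs the comparisons for audit. Their work leaves three questions. An attempt to replace the real probes by model-based ones failed, and no result says whether it had to fail. Their analysis of *blind levels*, the harm rates a monitor tolerates indefinitely, gives no separation between classes of monitors. An a-priori bound on cumulative harm is stated as an open problem.

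We approach all three through one question: how much attenuation can a device obtain if its log must prove, with no appeal to coins or models, that it did no harm?

The answer rests on a simple fact. If the residual is uncorrelated with the present and past drive, then no linear plant can have made things worse. If it is correlated, some plant explains the same log as harm. The optimal filter usually leaves such a correlation when the plant has delay or is otherwise not minimum phase. Removing the correlation costs attenuation, and we compute that cost exactly.

**Contributions.** The guarantees cover all linear $L$-tap plants, and gains refer to the stationary environments of Sec. 3.

*(1) The frontier.* We find the largest gain of a coin-free supervisor with a given blind level and a drive of finite power. The upper bound allows arbitrary nonlinear rules and probe schedules, and it also applies to any certificate read from the log (Thm. 1).

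*(2) Its structure.* For long plants, the zero-harm optimum is governed by $H^2$ model reduction of the primary path. We determine when it is zero and, under a minimality condition, when it equals the Wiener gain (Thm. 2).

*(3) An a-priori harm bound.* We construct a supervisor whose harm bound holds on every window, for arbitrary signals and plant drift, while the residual is within the microphone's range. If the primary path has order at least $L$, suitable parameters bring it within $\varepsilon$ of the zero-harm optimum (Thm. 3).

*(4) A separation.* With private coins and an environment that ignores them, the Wiener gain is approachable at zero harm rate (Prop. 4). The gap between the two classes is unbounded in decibels (Sec. 6).

## 2 Related Work

**Adaptive control without excitation.** Vanishing input–output correlations characterize the limit points of the self-tuning regulator (Åström & Wittenmark, 1973). Yuan (2006) uses orthogonality to run ANC without accurate path models. Madhusudanarao & Singh (2026) detect changes passively in minimum-phase systems, assuming that each change raises the output energy. We allow plants that are not minimum phase and changes that leave the log intact.

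**Randomization and safety.** Random exploration gives $\tilde O(\sqrt T)$ regret for unknown linear systems with strongly convex costs and oblivious disturbances (Simchowitz, 2020). Private excitation also exposes replay attacks (Mo & Sinopoli, 2009). Saligrama (2026) shows that safety constraints can force linear regret by limiting the available information. Our obstruction is that two runs have identical logs, and we identify the resulting linear term exactly.

**Hankel operators and model reduction.** The singular numbers of a Hankel operator from $H^\infty$ to $H^2$ are errors of rational approximation (Baratchart & Seyfert, 2002; Prokhorov, 2002; see also Baratchart et al., 2015). The Borsuk–Ulam argument in Thm. 2 comes from that literature and from Fisher & Micchelli (1980). The interpolation conditions in Thm. 2(d) are those of Meier & Luenberger (1967). To our knowledge, it is new that these objects determine what a controller can certify.

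**Steering a running sum.** Our supervisor keeps a vector of correlations small, in the spirit of approachability (Blackwell, 1956) and defensive forecasting (Vovk et al., 2005). Its analysis is a drift-plus-penalty argument (Neely, 2010) with a barrier. Lemma 2 uses the time-shift device of Megretski & Treil (1993).

## 3 Supervision Without Coins

**Plant.** At time $t\ge1$ the supervisor sees a reference $x_t$, emits a drive $y_t$, and then hears
$$e_t=d_t+\langle S_t,Y_t\rangle,\qquad Y_t=(y_t,\dots,y_{t-L+1}).\tag{1}$$
Here $S_t\in\mathbb R^L$ is the secondary path and $y_t=0$ for $t\le0$. The disturbance $d_t$, which includes sensor noise, is what would be heard with the device off. The *log* is $(x,y,e)$.

The harm on a window $I$ is $\mathrm{Harm}(I)=\sum_{t\in I}(e_t^2-d_t^2)$, with no clipping. Write $\mathrm{Harm}_T=\mathrm{Harm}([1,T])$ and $\mathrm{Gain}_T=-\mathrm{Harm}_T$.

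**The supervisor's problem.** A supervisor is *coin-free* if $y_t$ is a fixed measurable function of $x_1,\dots,x_t,e_1,\dots,e_{t-1}$. This covers watchdogs, control charts, model-based probes, and real probes on a public schedule, together with any deterministic adapter that they supervise.

A sequence $f$ has *finite power* if $\sum_{t\le T}f_t^2=O(T)$ and $f_T^2=o(T)$. The *blind level* of a coin-free supervisor is the supremum of $\limsup_T\mathrm{Harm}_T/T$ over all bounded $x$, all $d$ of finite power and all fixed plants in $\mathbb R^L$.

**Stationary environments.** We measure attenuation when $S_t=S$ and $d=P*x+v$. The $x_t$, $t\in\mathbb Z$, are i.i.d. and bounded, with mean 0 and variance 1. The $v_t$ are i.i.d., bounded, centred and independent of $x$. The primary path $P=(p_k)_{k\ge0}$ is absolutely summable. We identify filters with power series in the unit delay $z$ and assume that $S(z)$ has no zero on the unit circle.

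**Notation.** All power series have real coefficients. $H^2$ is the Hardy space, $m$ is normalized arc length, and $\Pi$ denotes orthogonal projection. For a Blaschke product $\Lambda$, put $K_\Lambda=H^2\ominus\Lambda H^2$.

Let $n$ be the number of zeros of $S$ in the open disc, with multiplicity, so that each sample of delay counts once. Let $\Theta$ be the Blaschke product with these zeros. Then $SH^2=\Theta H^2$, and the *Wiener gain* is
$$G=\max_{W\in H^2}\big(\|P\|^2-\|P+SW\|^2\big)=\operatorname{dist}(P,K_\Theta)^2 .$$
The Hankel operator of $P$ is
$$\Gamma\sigma=\Pi_{H^2}(\bar\sigma P)=\sum_{k\ge0}\Big(\sum_{i\ge0}p_{i+k}\sigma_i\Big)z^k .$$
The *order* of $P$ is the rank of the matrix $(p_{i+k})$. By Kronecker's theorem, it is at most $n$ exactly when $P\in K_\Lambda$ for some $\Lambda$ of degree at most $n$. The $H^2$ model-reduction error at order $n$ is
$$\rho_n=\inf_{\deg\Lambda\le n}\operatorname{dist}(P,K_\Lambda).$$

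## 4 Ledger-Steered Adaptation

**The ledger.** The device can compute
$$c_T=\sum_{t\le T}e_tY_t,\qquad R_T=\sum_{t\le T}Y_tY_t^\top,\qquad A_T=\max_{\Delta\in\mathbb R^L}\big(2\langle\Delta,c_T\rangle-\Delta^\top R_T\Delta\big).$$
We call $c_T$ the *ledger*.

**Lemma 1 (Audit).** *(a) $A_T$ is the largest value of $\mathrm{Harm}_T$ over all fixed plants and disturbances consistent with the log.*

*(b) If $\|c_t\|\le B$ for all $t\le t_1$, then for every plant sequence and every $t_0\le t_1$,*
$$\mathrm{Harm}([t_0,t_1])\le 2B\Big(\|S_{t_0}\|+\|S_{t_1}\|+\sum_{t=t_0}^{t_1-1}\|S_{t+1}-S_t\|\Big).\tag{2}$$

Muting would keep the ledger bounded, but it would never bring the ledger back from the boundary. Our supervisor instead retreats with a weak drive whose correlation with the disturbance points inward. To first order this correlation does not involve the secondary path, so it can be learned with the loudspeaker off.

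**Blocks.** The parameters are an integer $q\ge1$, a block length $N\ge2L$, a microphone range $e_{\max}\ge1$ and a budget $B\ge4M$, where
$$M=N\sqrt L\,e_{\max}(q^3+e_{\max}).$$
The library $\mathcal W_q$ consists of the filters with at most $q$ taps and coefficients in $2^{-q}\mathbb Z\cap[-q,q]$.

To *play $(W,\beta)$* in a block is to emit $\beta\,W*\tilde x$ for $N-L$ samples and then stay silent for $L$ samples. Here $\tilde x$ is the reference clipped to $[-q,q]$ and set to zero before the block. For $0\le\beta\le1$ the drive is at most $q^3$ in magnitude.

Consider a stationary environment with $|x_t|\le q$. Given the past, the ledger increment of the block has mean $\beta a_W+\beta^2b_W$. At $\beta=1$ this mean is $\mu_W=a_W+b_W$, and the block's gain has mean $\gamma_W$. These are known continuous functions of $(p_0,\dots,p_{N-1},S)$, and $a_W$ does not involve $S$ (App. A.6). Hats denote their plug-in estimates.

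**Estimates.** For $k<N$, $\hat p_k$ is the average of $e_tx_{t-k}$ over the last samples $t$ of the listening blocks. For $k<L$, $\hat p_k+\hat s_k$ is the average of $e_tx_{t-k}$ over the $(N-L)$-th samples $t$ of the test blocks. Empty averages are zero.

**Algorithm 1** (block $i$, with ledger $c$ at its start). Put $D=B-\|c\|$ and $\Psi(c)=-\log(1-\|c\|^2/B^2)$.

1. *Listen.* If $i$ is a perfect square, stay silent.
2. *Retreat.* Otherwise, if $\|c\|>B/2$, play $(W,DB^{-5/4})$, where $W\in\mathcal W_q$ minimizes $\langle c,\hat a_W\rangle$.
3. *Operate.* Otherwise this is the $j$-th operating block, for some $j$. If $j$ is a perfect square, play the *test* $(1,1)$. If not, play $(W,1)$, where $W\in\mathcal W_q$ minimizes $\langle\nabla\Psi(c),\hat\mu_W\rangle-B^{-3/2}\hat\gamma_W$.

Ties are broken in a fixed order. If ever $|e_t|>e_{\max}$, the supervisor mutes permanently.

## 5 Theory

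All proofs are in App. A.

A *spectral pair* $(W,\Phi)$ consists of $W\in H^2$ and a finite, conjugation-invariant measure $\Phi\ge|W|^2m$ on the circle. They stand for the cross-spectrum of the drive with the reference and for the spectrum of the drive. Define
$$\mu_k=\langle P,z^kW\rangle+\int S\bar z^k\,d\Phi,\qquad g=-2\langle P,SW\rangle-\int|S|^2d\Phi,$$
$$h_L=\sup_{\Delta\in\mathbb R^L}\Big(2\sum_{k<L}\Delta_k\mu_k-\int|\Delta|^2d\Phi\Big),\qquad V_L(h)=\max\{g: h_L\le h\}.\tag{3}$$
The set of pairs is convex, $g$ is linear and $h_L$ is convex, so (3) is a convex program.

**Theorem 1 (The frontier).** *Fix a stationary environment and $h\ge0$.*

*(a) Run any supervisor, with or without coins. Almost surely, if its drive has finite power and $\limsup\mathrm{Gain}_T/T>V_L(h)$, then some fixed plant $S'\in\mathbb R^L$ and some finite-power disturbance $d'$ produce the same log with $\limsup\mathrm{Harm}_T/T>h$. In particular, a coin-free supervisor with blind level at most $h$ and a finite-power drive has $\limsup\mathrm{Gain}_T/T\le V_L(h)$ almost surely.*

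*(b) For every $\delta>0$ there is a coin-free supervisor, designed for this environment, with blind level at most $h$. In this environment its drive almost surely has finite power, and $\mathrm{Gain}_T/T\to V_L(h)$ with probability at least $1-\delta$.*

*(c) As $L\to\infty$ with $P$ and $S$ fixed, $V_L(h)$ decreases to*
$$V(h)=\max\Big\{\|\Pi_{\Theta H^2}\Gamma\sigma\|^2:\ \sigma\in H^\infty,\ \|\sigma\|_\infty\le1,\ \|\Pi_{K_\Theta}\Gamma\sigma\|^2\le h\Big\}.\tag{4}$$

*Remark (reading the formula).* The function $\sigma$ is the cross-spectrum between the drive's innovations and the reference. Then $\Gamma\sigma$ is the part of the disturbance that can be linearly estimated from the present and past drive. The plant can cancel its component in $\Theta H^2$, which is the gain. The component in $K_\Theta$ remains, and another plant could have produced it.

*Remark (the alternative run).* If the drive is a fixed filter, $y=W*x$, then $d'=(P+(S-S')W)*x+v$. The alternative is then an ordinary re-seat, and no model-based probe can detect it. At $h=0$ the plant $S'$ can be taken arbitrarily small. For a bounded drive, $d'$ is then uniformly close to $e$. A known bound on the disturbance therefore helps only if the residual itself reaches that bound.

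**Theorem 2 (The zero-harm optimum).** *In a stationary environment:*

*(a) $\rho_n^2\le V(0)\le G$. Moreover, for every Blaschke product $\Lambda$ of degree at most $n$,*
$$V(0)\le\operatorname{dist}(P,K_\Lambda)^2/\kappa_\Lambda^2,\qquad \kappa_\Lambda:=\inf_{f\in\Theta H^2,\ \|f\|=1}\operatorname{dist}(f,K_\Lambda)>0.$$

*(b) $V(0)=0$ if and only if $P$ has order at most $n$.*

*(c) Over plants with $n$ zeros in the disc, $\inf V(0)=\inf G=\rho_n^2$.*

*(d) Let $E=\Pi_{K_\Theta}P$ be the Wiener residual. If $E=0$, then $V(0)=G$. If $E$ lies in $K_\Lambda$ for no proper divisor $\Lambda$ of $\Theta$, then $V(0)=G$ if and only if $P-E\in\Theta^2H^2$.*

*Remark (when coins matter).* They buy no long-run gain when the plant is minimum phase or cancellation is perfect, since then $E=0$. Under the minimality condition in (d), they buy nothing exactly when $\Theta$ satisfies the first-order conditions for reducing $P$ to order $n$. Whether any attenuation survives without coins depends only on the number of zeros in the disc, and not on their positions.

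**Theorem 3 (Bounded harm near the frontier).** *Run Algorithm 1.*

*(a) Let $x$, $d$ and $(S_t)$ be arbitrary, and let $t^*\le\infty$ be the first time that $|e_t|>e_{\max}$. Every window with $t_1<t^*$ satisfies (2), and $e_t=d_t$ for $t\ge t^*+L$. The blind level is zero.*

*(b) Fix $\varepsilon>0$ and a stationary environment in which $P$ has order at least $L$. For all sufficiently large $q$ and $N$, every $e_{\max}\ge\max\{1,\sup|d|+q^3\|S\|_1\}$, and then all sufficiently large $B$,*
$$\liminf_T\mathrm{Gain}_T/T\ \ge\ V_L(0)-\varepsilon\ \ge\ \rho_n^2-\varepsilon\quad\text{almost surely}.$$

*Remark (scope).* Part (a) has no failure probability, and it holds even if the environment reacts to the device. If the plants have norm at most 1, a window in range with $K$ abrupt re-seats has harm at most $4B(K+1)$, whatever its length. Part (a) also survives if a learned adapter chooses the drive in the operating blocks, provided that the amplitude limit and the silent tail are enforced. By Thm. 1(a), under the hypothesis of (b), relaxing (2) to harm $o(T)$ does not raise the supremum of the attainable gains.

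**Proposition 4 (Secret coins).** *Fix $q,N,e_{\max}$. There is a randomized supervisor with $\limsup\mathrm{Harm}_T/T\le0$ almost surely, for all $x$, $d$ and $(S_t)$ chosen independently of its coins. In a stationary environment, for any $\varepsilon>0$, it has $\liminf\mathrm{Gain}_T/T\ge G-\varepsilon$ almost surely once $q$, $N$ and then $e_{\max}$ are large enough.*

This is a standard bandit argument (cf. Arora et al., 2012), included for comparison. Thm. 1(a) applies to this supervisor too. Whenever its gain exceeds $V_L(0)$, an auditor must trust the secrecy of its coins to accept its log.

## 6 Examples

Both examples take $v=0$ and one sample of delay, so $S=\Theta=z$.

**Low-frequency rumble.** Let $P=1/(1-az)$ with $0<a<1$. Then $\Gamma\sigma=\sigma(a)P$ and $G=a^2/(1-a^2)$, so (4) gives
$$V(h)=G\min\{h,1\}.$$
The Wiener residual has energy 1. In the limit of long plants, a fraction of the Wiener gain thus requires a blind level equal to the same fraction of that residual.

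The zero-harm conclusion already holds at $L=2$. The constraint $h_2\le0$ forces $\mu_0=\mu_1=0$. Since $\langle P,f\rangle=f(a)$,
$$0=\mu_1-a\mu_0=\int(1-a\operatorname{Re}z)\,d\Phi,$$
so $\Phi=0$ and $V_2(0)=0$. The Wiener attenuation is $-10\log_{10}(1-a^2)$ dB. This is 17 dB at $a=0.99$, and it is unbounded as $a\to1$.

The obstruction is concrete here. The optimal filter $W=-aP$ leaves $e=x$. It leaves the same residual on the plant $S'=z-1/a$ with $d'=0$, where the device generates all the noise that it hears.

**A two-tap primary path.** Let $P=1+z$. Then $\Gamma\sigma=(\sigma_0+\sigma_1)+\sigma_0z$. By the Schwarz–Pick lemma, the attainable coefficients are those with $|\sigma_1|\le1-\sigma_0^2$. Zero harm requires $\sigma_1=-\sigma_0$, so $V(0)=(3-\sqrt5)/2$, whereas $G=1$. The attenuations are 0.92 dB and 3.01 dB.

## 7 Limitations and Conclusion

The results concern one channel and linear plants of known maximal length, and attenuation is asymptotic under a white reference. The admissible plants include those with no latency or very small gain, and a narrower class may have a higher frontier.

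The supervisor of Thm. 1(b) is designed for its environment. Algorithm 1 is not, but its performance guarantee needs a primary path of order at least $L$. Its sufficient parameter sizes depend on the environment, and its library is exponentially large. It also uses the residual waveform, so Thm. 3 gives an a-priori bound for a new supervisor and not for the energy-based one of Anonymous (2027).

Within these limits, the cost of dispensing with coins is exactly $G-V_L(0)$ per sample. It is zero for minimum-phase plants, and it can be the entire benefit of the device.

## A Proofs

Standard facts about Hardy spaces can be found in Garnett (1981). We use the martingale strong law in this form: a sum of martingale differences $\xi_t$ up to time $T$ is almost surely $o(T)$ on the event $\sum_t\mathbb E[\xi_t^2\mid\text{past}]/t^2<\infty$.

### A.1 The audit

*Proof of Lemma 1.* With $u_t=\langle S_t,Y_t\rangle$, we have $e_t^2-d_t^2=2e_tu_t-u_t^2$. Every plant is consistent with the log, by taking $d=e-u$. This gives (a).

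For (b), drop $-u_t^2$, write $e_tu_t=\langle S_t,c_t-c_{t-1}\rangle$, and sum by parts:
$$\sum_{t=t_0}^{t_1}e_tu_t=\langle S_{t_1},c_{t_1}\rangle-\langle S_{t_0},c_{t_0-1}\rangle-\sum_{t=t_0}^{t_1-1}\langle S_{t+1}-S_t,c_t\rangle.\qquad\square$$

### A.2 Spectral pairs

Say that pairs converge if $W$ converges weakly in $H^2$ and $\Phi$ converges weak-*. The condition $\Phi\ge|W|^2m$ is preserved, by weak lower semicontinuity of weighted $L^2$ norms. The functions $\mu_k$ and $g$ are continuous, and $h_L$ is lower semicontinuous.

The zero pair is feasible in (3). If $g\ge0$, then
$$\int|S|^2d\Phi\le2\|P\|\Big(\int|S|^2d\Phi\Big)^{1/2},$$
so $\Phi$ has mass at most $4\|P\|^2/\min_{|z|=1}|S|^2$. The feasible pairs with $g\ge0$ therefore form a sequentially compact set, and the maximum in (3) is attained. Since $h_L$ increases with $L$, the same compactness gives
$$V_L(h)\downarrow V_\infty(h):=\max\{g:\ h_L\le h\text{ for all }L\}.\tag{5}$$
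We also record the identity
$$g=\|P\|^2-\|P+SW\|^2-\int|S|^2\,d(\Phi-|W|^2m).\tag{6}$$
For a filter $W$, we write $\mu(W)\in\mathbb R^L$ and $g(W)$ for the values at the pair $(W,|W|^2m)$.

**Lemma 2 (Fixed filters suffice).** *Every spectral pair is a limit of pairs $(W_j,|W_j|^2m)$ with $W_j$ a polynomial.*

*Proof.* The $j$-th Fejér mean of $\Phi-|W|^2m$ is a nonnegative even trigonometric polynomial. By the Fejér–Riesz theorem it equals $|F_j|^2$ for a real polynomial $F_j$, and $\|F_j\|$ is constant in $j$. Let $W_j'$ be the truncation of $W$ to degree $j$, and put $W_j=W_j'+z^{2j+1}F_j$.

The second term tends weakly to zero. The cross terms in $|W_j|^2$ have no Fourier coefficient of index at most $j$ in absolute value. Hence every Fourier coefficient of $|W_j|^2$ converges to that of $\Phi$. ∎

### A.3 The converse and its attainment

*Proof of Theorem 1(a).* The drive $y_t$ is determined by the coins, $(x_s)_{s\le t}$ and $(v_s)_{s<t}$. Hence $\sum_ty_tx_{t+k}$ for $k\ge1$ and $\sum_ty_tv_{t+k}$ for $k\ge0$ are martingales after reindexing. Almost surely on the event that $y$ has finite power, all of them are $o(T)$. Also $T^{-1}\sum_{t\le T}x_tx_{t-k}\to1\{k=0\}$ almost surely. Fix a path on which these statements hold.

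Choose a sequence of horizons along which $\mathrm{Gain}_T/T$ tends to its upper limit. By a diagonal argument, we may assume that
$$r_k=\lim T^{-1}\sum_{t\le T}y_ty_{t-k}\quad(k\ge0),\qquad w_k=\lim T^{-1}\sum_{t\le T}y_tx_{t-k}\quad(k\in\mathbb Z)$$
all exist along it. We have $w_k=0$ for $k<0$. Because $y_T^2=o(T)$, shifting both indices does not change these limits. So $(r_{|k|})$ is positive definite, and by Herglotz's theorem it is the moment sequence of a conjugation-invariant measure $\Phi$. Put $W=\sum_kw_kz^k$.

For real polynomials $f$ and $\psi$, averaging $(f*y+\psi*x)_t^2$ gives
$$\int|f|^2d\Phi+2\langle fW,\psi\rangle+\|\psi\|^2\ge0 .$$
Taking $f=1$ and $-\psi$ a truncation of $W$ shows that $W\in H^2$. Letting $\psi\to-fW$ then gives $\int|f|^2d\Phi\ge\int|f|^2|W|^2dm$. The functions $|f|^2$ are uniformly dense among nonnegative even continuous functions, so $\Phi\ge|W|^2m$. Thus $(W,\Phi)$ is a spectral pair.

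Since $P$ is summable and $x$ is bounded, the average of $d_ty_{t-k}$ tends to $\sum_ip_iw_{i-k}=\langle P,z^kW\rangle$ for $k\ge0$. Along our horizons, therefore,
$$c_T/T\to\mu,\qquad\Delta^\top R_T\Delta/T\to\int|\Delta|^2d\Phi,\qquad\mathrm{Gain}_T/T\to g .$$

If $g>V_L(h)$, then $h_L>h$, so some $\Delta$ makes the expression defining $h_L$ exceed $h$. Put $S'=\Delta$ and $d'=e-\Delta*y$, which has finite power. By induction on $t$, the supervisor, with the same coins if it has any, produces the same log on $(x,d',S')$. Its harm there is $2\langle\Delta,c_T\rangle-\Delta^\top R_T\Delta$, whose upper rate exceeds $h$. When $h=0$, every smaller positive multiple of $\Delta$ also works. ∎

*Proof of Theorem 1(b).* If $V_L(h)=0$, stay silent. Otherwise let $(W,\Phi)$ be optimal. Then $W\ne0$, so the quadratic form $\Delta\mapsto\int|\Delta|^2d\Phi$ is positive definite.

Take $W_j$ from Lemma 2, and emit $y_t=(W_{j(t)}*x)_t$, treating the unseen references $x_s$, $s\le0$, as zero. Let $j(t)$ increase to infinity so slowly that $j(t)$, the length of $W_{j(t)}$ and $\|W_{j(t)}\|_1$ are all $O(\log t)$.

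For $k<L$, consider the sums of $d_ty_{t-k}$ and $y_ty_{t-k}$ up to time $T$. Apart from $O(\log T)$ terms near the start and near switches, each term has the mean belonging to the fixed filter in use. The means of the sums, divided by $T$, therefore tend to the values given by $(W,\Phi)$.

Changing one $x_s$ or $v_s$ changes each sum by at most $(\log T)^{O(1)}$. Since $P$ is summable, these bounds add up over $s$ to $T(\log T)^{O(1)}$. McDiarmid's inequality and the Borel–Cantelli lemma now give almost sure convergence of the averages. Hence the drive has finite power and $\mathrm{Gain}_T/T\to V_L(h)$. By positive definiteness, $A_T/T\to h_L\le h$.

By Egorov's theorem there is a deterministic sequence $\varepsilon_T\to0$ such that, with probability at least $1-\delta$,
$$A_T\le(h+\varepsilon_T)T\quad\text{for all }T.$$
Modify the supervisor so that it mutes permanently when this inequality first fails. On any run whatever, either it mutes and the total harm is eventually constant, or $\mathrm{Harm}_T\le A_T\le(h+\varepsilon_T)T$ for all $T$ by Lemma 1(a). Its blind level is thus at most $h$. ∎

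### A.4 The closed form

*Proof of Theorem 1(c).* By (5), it suffices to show that $V_\infty(h)=V(h)$.

Let $F\in H^2$ and $\|\sigma\|_\infty\le1$, and let $\Phi_s$ be a conjugation-invariant singular positive measure. For the pair $(\sigma F,\ |F|^2m+\Phi_s)$, put $f=\Gamma\sigma+SF$. We have $\langle P,\sigma\psi\rangle=\langle\Gamma\sigma,\psi\rangle$ for all $\psi\in H^2$. Therefore
$$g=\|\Gamma\sigma\|^2-\|f\|^2-\int|S|^2d\Phi_s,\tag{7}$$
and for every polynomial $\Delta$,
$$2\sum_k\Delta_k\mu_k-\int|\Delta|^2d\Phi=\|f\|^2-\|f-\Delta F\|^2+\int\big(2\operatorname{Re}(S\bar\Delta)-|\Delta|^2\big)d\Phi_s.\tag{8}$$

*Lower bound.* Given $\sigma$ feasible in (4), take $\Phi_s=0$, and choose $F$ with $SF=-\Pi_{\Theta H^2}\Gamma\sigma$. Then $f=\Pi_{K_\Theta}\Gamma\sigma$. By (8), $h_L\le\|f\|^2\le h$ for all $L$. By (7), $g=\|\Pi_{\Theta H^2}\Gamma\sigma\|^2$.

*Upper bound.* If $V_\infty(h)=0$, take $\sigma=0$. Otherwise take an optimal pair in (5), which has $W\ne0$. Write $\Phi=\varphi m+\Phi_s$ with $\Phi_s$ singular. Since $\varphi\ge|W|^2$, the function $\log\varphi$ is integrable. So $\varphi=|F|^2$ for an outer $F\in H^2$, which has real coefficients because $\varphi$ is even. Then $\sigma=W/F$ lies in $H^\infty$ and $\|\sigma\|_\infty\le1$, so the pair has the form above.

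We claim that the vectors $(\Delta F,\Delta)$, with $\Delta$ a polynomial, are dense in $H^2\oplus L^2(\Phi_s)$, where we temporarily allow complex coefficients. Suppose $(\psi_1,\psi_2)$ is orthogonal to all of them. Then the measure $F\bar\psi_1m+\bar\psi_2\Phi_s$ annihilates $z^k$ for all $k\ge0$. By the F. and M. Riesz theorem it is absolutely continuous, so $\psi_2=0$. Since $F$ is outer, Beurling's theorem gives $\psi_1=0$, which proves the claim.

We may thus let $(\Delta F,\Delta)\to(f,0)$. Replacing the coefficients of $\Delta$ by their real parts preserves this convergence, by conjugation symmetry. Now (8) gives $\|f\|^2\le h$. Since $SF\in\Theta H^2$, we have $\|f\|\ge\|\Pi_{K_\Theta}\Gamma\sigma\|$. Hence $\sigma$ is feasible in (4), and (7) gives $g\le\|\Pi_{\Theta H^2}\Gamma\sigma\|^2$. ∎

### A.5 Model reduction

We use the following theorem of Schur (1917), restricted to real coefficients by symmetrization. The set
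$$\mathcal C=\{(\sigma_0,\dots,\sigma_n):\|\sigma\|_\infty\le1\}\subset\mathbb R^{n+1}$$
is compact, convex and symmetric, with 0 in its interior. Each boundary point $\xi$ comes from exactly one function $\sigma_\xi$ in the unit ball, and $\sigma_\xi$ is a Blaschke product of degree at most $n$. The constants $\pm1$ count as having degree zero.

*Proof of Theorem 2.* At $h=0$, formula (4) maximizes $\|\Gamma\sigma\|^2$ subject to $\Gamma\sigma\in\Theta H^2$.

*(a)* By uniqueness and weak compactness, the map $\xi\mapsto\sigma_\xi$ is odd and weakly continuous into $H^2$. Hence $\xi\mapsto\Pi_{K_\Theta}\Gamma\sigma_\xi$ is an odd continuous map from the $n$-sphere $\partial\mathcal C$ to the $n$-dimensional space $K_\Theta$. By the Borsuk–Ulam theorem it has a zero. The corresponding Blaschke product $\Lambda_0$ is feasible, and
$$V(0)\ge\|\Pi_{H^2}(\bar\Lambda_0P)\|^2=\operatorname{dist}(P,K_{\Lambda_0})^2\ge\rho_n^2.\tag{9}$$
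The bound $V(0)\le G$ follows from (6).

Now let $\Lambda$ have degree at most $n$. A nonzero element of $K_\Lambda$ is a rational function whose numerator has degree below $n$, so it is not in $\Theta H^2$. Since $K_\Lambda$ is finite-dimensional, $\kappa_\Lambda>0$.

Write $P=P_0+P_1$ with $P_0=\Pi_{K_\Lambda}P$. For $\|\sigma\|_\infty\le1$, the function $\Pi_{H^2}(\bar\sigma P_0)$ is orthogonal to $\Lambda H^2$, and $\|\Pi_{H^2}(\bar\sigma P_1)\|\le\|P_1\|$. So $\operatorname{dist}(\Gamma\sigma,K_\Lambda)\le\|P_1\|$. For feasible $\sigma$, this gives $\kappa_\Lambda\|\Gamma\sigma\|\le\operatorname{dist}(P,K_\Lambda)$.

*(b)* If $P$ has order at most $n$, the last bound gives $V(0)=0$. Conversely, if $V(0)=0$, then (9) gives $P\in K_{\Lambda_0}$.

*(c)* Given $\Lambda$ of degree at most $n$, multiply it by a power of $z$ to obtain $\Theta$ of degree $n$. The numerator of $\Theta$ is a plant with $n$ zeros in the disc and none on the circle, and its Wiener gain is at most $\operatorname{dist}(P,K_\Lambda)^2$. Hence $\inf G\le\rho_n^2$, and (a) gives the rest.

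*(d)* By (6), the only pair with $g=G$ is $(W^*,|W^*|^2m)$, where $SW^*=E-P$. So $V(0)=G$ exactly when this pair has $\mu_k=\langle E,z^kW^*\rangle=0$ for all $k\ge0$. This holds if $E=0$. It also holds if $W^*=0$, in which case $P-E=0\in\Theta^2H^2$.

Otherwise let $I$ be the inner factor of $W^*$. By Beurling's theorem, the condition says that $E\perp IH^2$. Since also $E\perp\Theta H^2$, this is equivalent to $E\in K_\Lambda$ with $\Lambda=\gcd(I,\Theta)$. By minimality, it holds exactly when $\Theta$ divides $W^*$, that is, when $P-E\in\Theta^2H^2$. ∎

### A.6 The bounded ledger

*Proof of Theorem 3(a).* Every block ends with $L$ silent samples, so within a block $Y_t$ involves only that block's drive. Before $t^*$, a block played at scale $\beta$ moves the ledger by at most $\beta M$ at every intermediate sample.

In an operating block, $\beta M=M\le B/4\le D/2$. In a retreat block, $\beta\le1$ and $\beta M=DMB^{-5/4}\le D/2$. By induction, $\|c_t\|<B$ for all $t<t^*$, and Lemma 1(b) applies.

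After $t^*$ the drive is zero, so $e_t=d_t$ from $t^*+L$ on. For a fixed plant $S$, the total harm is therefore either at most $4B\|S\|$ at all times or eventually constant. The blind level is zero. ∎

*Proof of Theorem 3(b).* Take $q\ge\sup|x|$. Then clipping is inactive, and the choice of $e_{\max}$ gives $t^*=\infty$.

**Block means.** Let $Z$ and $J$ be a block's ledger increment and gain, and let $\mathbb E'$ denote expectation given everything before the block. The drive is linear in the block's own references, which are centred and independent of the past and of $v$. Hence $\mathbb E'Z=\beta a_W+\beta^2b_W$, where $a_W$ and $b_W$ are the means of $\sum d_tY_t$ and $\sum\langle S,Y_t\rangle Y_t$ at $\beta=1$.

The vector $a_W$ is linear in $(p_0,\dots,p_{N-1})$, the vector $b_W$ is linear in $S$, and $\gamma_W=-\langle S,2a_W+b_W\rangle$. All of $\|a_W\|$, $\|b_W\|$ and $|J|$ are at most $M$. For fixed $W$, only a bounded number of samples are affected by the block edges. So as $N\to\infty$,
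$$a_W/N\to a(W):=(\langle P,z^kW\rangle)_{k<L},\qquad\mu_W/N\to\mu(W),\qquad\gamma_W/N\to g(W).$$

**Step 1: a balanced mixture.** The vectors $a(z^i)=(p_{i+k})_{k<L}$, $i\ge0$, span $\mathbb R^L$. Otherwise $(p_k)$ would satisfy a linear recurrence of order below $L$, contrary to the hypothesis. Choose $i_0$ such that those with $i<i_0$ already span, and let $\mathcal U=\{\pm\tau z^i:i<i_0\}$.

We have $\mu(\pm\tau z^i)=\pm\tau a(z^i)+O(\tau^2)$. Fix a small dyadic $\tau>0$. Then there is $r>0$ such that, for all large $N$ and all unit vectors $u$,
$$\min_{W\in\mathcal U}\langle u,a_W\rangle\le-rN,\qquad\min_{W\in\mathcal U}\langle u,\mu_W\rangle\le-rN.\tag{10}$$
In particular, the convex hull of $\{\mu_W:W\in\mathcal U\}$ contains the ball of radius $rN$ about 0. Also $|\gamma_W|\le CN$ on $\mathcal U$, for a constant $C$.

An optimal pair for $V_L(0)$ has $\mu=0$. Given $\eta>0$, Lemma 2 and rounding therefore yield a polynomial $W^\circ$ with dyadic coefficients such that, for all large $N$,
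$$\|\mu_{W^\circ}\|\le\eta rN,\qquad\gamma_{W^\circ}\ge N(V_L(0)-\eta).$$
Give $W^\circ$ weight $1/(1+\eta)$. Spread the remaining weight over $\mathcal U$ according to a mixture whose mean is $-\mu_{W^\circ}/\eta$. For small $\eta$, the resulting distribution $\nu$ satisfies
$$\sum_W\nu_W\mu_W=0,\qquad\gamma^*:=\sum_W\nu_W\gamma_W\ge N\,\frac{V_L(0)-\eta-\eta C}{1+\eta}\ge N\big(V_L(0)-\varepsilon/2\big).\tag{11}$$
For all large $q$, the library contains $\mathcal U\cup\{W^\circ\}$. Fix $q$, $N$ and $e_{\max}$, and hence $M$. Put $\lambda=B^{-3/2}$.

**Step 2: the barrier.** We have
$$\nabla\Psi(c)=\frac{2c}{D(B+\|c\|)}.$$
Its norm is at most $1/D$, and it is at least $2/(3D)$ when $\|c\|\ge B/2$. The Hessian of $\Psi$ has norm at most $3/D^2$. Since $\|Z\|\le D/2$, the margin stays at least $D/2$ along the step. Taylor's theorem gives, for $\delta\Psi=\Psi(c+Z)-\Psi(c)$,
$$\big|\delta\Psi-\langle\nabla\Psi(c),Z\rangle\big|\le6\|Z\|^2/D^2.\tag{12}$$
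In particular $|\delta\Psi|\le2$.

**Step 3: retreat blocks.** In a listening block, the term entering $\hat p_k$ has conditional mean $p_k$. There are infinitely many such blocks, so $\hat a_W\to a_W$ almost surely. By (10), from some block on, every retreat uses a filter with $\langle c,a_W\rangle\le-rN\|c\|/2$. With $\beta=DB^{-5/4}$, (12) then gives
$$\mathbb E'\delta\Psi\le-\frac{rN}{3}B^{-5/4}+MB^{-3/2}+6M^2B^{-5/2}\le-2M\lambda,\tag{13}$$
where the last inequality holds for all large $B$.

Suppose there were only finitely many operating blocks. Listening blocks have density zero and leave $\Psi$ unchanged, so (13) and the martingale strong law would give $\Psi\to-\infty$. This contradicts $\Psi\ge0$. Hence there are almost surely infinitely many test blocks.

Test blocks are selected predictably, and in each of them the term $e_tx_{t-k}$ has conditional mean $p_k+s_k$. Therefore $\hat\mu_W\to\mu_W$ and $\hat\gamma_W\to\gamma_W$ almost surely.

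**Step 4: the gain.** In an operating block, $D\ge B/2$ and $\|\nabla\Psi\|\le2/B$. If the block is not a test, the chosen filter's estimated score is at most the $\nu$-average of the estimated scores. By (11), (12) and convergence of the estimates,
$$\mathbb E'[\delta\Psi-\lambda J]\le-\lambda\gamma^*+24M^2/B^2+o(1).\tag{14}$$
By (13) and $|J|\le M$, the left side is eventually at most $-M\lambda\le-\lambda\gamma^*$ in retreat blocks. So (14) holds there too.

Only $O(\sqrt i)$ of the first $i$ blocks are listening or test blocks, and $\delta\Psi-\lambda J$ is bounded. Sum (14), apply the martingale strong law, and use $\Psi\ge0$. This gives
$$\liminf_{i\to\infty}\frac1i\sum_{j\le i}J_j\ge\gamma^*-\frac{24M^2}{\sqrt B}\quad\text{almost surely}.$$
For large $B$, the right side is at least $N(V_L(0)-\varepsilon)$. Dividing by $N$ proves the first inequality of the theorem. The second follows from Theorems 1(c) and 2(a). ∎

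### A.7 Secret coins

*Proof of Proposition 4.* Treat each $W\in\mathcal W_q$ as an arm that plays $(W,1)$ for one block and has loss $\min\{\sum e_t^2,\ Ne_{\max}^2\}$. Because of the silent tails, this loss does not depend on earlier choices. The algorithm Exp3.P.1 almost surely has sublinear regret against every arm when losses are bounded (Auer et al., 2002, Sec. 6). Run it, and mute permanently if ever $|e_t|>e_{\max}$.

If the supervisor mutes, the total harm is eventually constant. Otherwise its own losses are never truncated, and the arm $W=0$ has loss at most $\sum d_t^2$. So $\limsup\mathrm{Harm}_T/T\le0$.

In a stationary environment with $q$ and $e_{\max}$ large, nothing is clipped or truncated. The long-run gain per sample is then at least $\max_W\gamma_W/N$, by the regret bound and the martingale strong law. Finally, $\gamma_W/N\to g(W)$, and $G$ is the supremum of $g(W)$ over polynomials with dyadic coefficients. ∎
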